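# Searching for the most persistent projection of a fractionally cointegrated curve time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The memory parameter of a cointegrated curve time series is the largest memory among its projections. We ask whether it is estimated by the largest local Whittle estimate among those projections. In general it is not: the maximum overshoots by an explicit constant, and the maximizing direction approaches the stationary subspace. We find sharp thresholds for the number of random directions and the number of basis functions, with the limits on both sides. A variance screen restores consistency and yields random-matrix limit laws.

**MSC:** Primary 62M10; secondary 62M15, 60B20.

**Keywords:** fractional cointegration, functional data, local Whittle estimation, projection pursuit, limit theorems.

## 1. Introduction

Long memory in a curve time series is usually measured by projecting the curves onto a direction and applying a scalar estimator. The standard choice is the local Whittle estimator, analyzed in [13] under stationarity and in [12] under nonstationarity. Under cointegration, different directions have different memories, so the choice of direction matters.

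Existing theory covers fixed directions and directions selected by variance. Leading principal components are used in [9, 10] for curves, and an estimated leading direction is used in [17] for densities. For vector series, [5] uses eigenvectors of an averaged periodogram and [1] uses eigenvalues of wavelet covariance matrices.

Seo and Shang [16, Section 4.3.1] suggest another rule. They draw several directions at random from the span of a few basis functions and keep the largest memory estimate. The rule outperforms the principal component estimator in their simulations, and they use it in both applications. Their theory concerns one direction, and so gives consistency for a fixed number of draws. Since the target is itself a maximum over directions, a more thorough search might be expected to do better. We ask what such a search estimates.

Let $d_N$ and $d_S$ be the memories of the nonstationary and stationary components, $T$ the sample size and $m$ the bandwidth. For $d_N<1$ we obtain the following answers.

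1. An exhaustive search over a fixed subspace is consistent if and only if the two components, as seen from that subspace, have zero long-run correlation. Otherwise it converges to an explicit number above $d_N$, and the selected direction is asymptotically a cointegrating vector.
2. In the correlated case, a search over $L$ random directions is consistent if and only if $L=o\{(T/m)^{q(d_N-d_S)}\}$, where $q$ is the number of stochastic trends that the search can see. We give the limit law in each regime.
3. For Gaussian curves with scalar moving average coefficients, a search over $J\to\infty$ basis functions is consistent if and only if the correlation is zero and $J/m\to0$. It diverges exactly when $\lim J/m\ge2(1-e^{-1})$.

Discarding directions of small sample variance repairs the search, even over the whole Hilbert space. With two or more trends, the repaired search is also consistent for $1<d_N<3/2$, where no fixed direction is.

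To our knowledge, the maximum of memory estimates over a growing or continuous family of directions has not been analyzed before. Correlated signal-plus-noise models [2, 8] contain the spectral cross term that drives our results, but for a fixed mixture its effect vanishes asymptotically. Robinson [14] discusses the bias that long-run coherence causes in narrow-band regression, on the scale $(m/T)^{d_N-d_S}$ that also appears here. Spurious structure in high-dimensional projection pursuit is studied for i.i.d. data in [3, 11].

Section 2 fixes notation and Section 3 describes the model. Section 4 states the results, Section 5 evaluates some of the limits, and Section 6 concludes. Proofs are in the Appendix.

## 2. Preliminaries

Let $\mathcal H=L^2[0,1]$. For a self-adjoint operator $A$, write $A[x,y]=\langle Ax,y\rangle$ and $A[x]=A[x,x]$. The symbols $\succ$ and $\succeq$ denote the order of quadratic forms, and $\|\cdot\|_F$ is the Hilbert–Schmidt norm. The map $\langle\cdot,v\rangle$ is extended linearly to complex-valued curves. We write $\Delta^{-d}$ for fractional integration and $\Delta_+^{-d}$ for its truncation to inputs dated $t\ge1$. "W.h.p." means with probability tending to one.

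Throughout, $m\to\infty$ and $m/T\to0$. Let $\lambda_j=2\pi j/T$, let $\bar\lambda$ be the geometric mean of $\lambda_1,\dots,\lambda_m$, and put

$$\nu_j=\log(\lambda_j/\bar\lambda),\qquad w_j=T^{-1/2}\sum_{t=1}^TZ_te^{\mathrm it\lambda_j}.$$

The concentrated local Whittle objective of $\langle Z_t,v\rangle$ is $\log\{m^{-1}\sum_je^{2d\nu_j}|\langle w_j,v\rangle|^2\}$. Its derivative in $d$ has the sign of

$$S_T(d)[v]=\frac1m\sum_{j=1}^m\nu_je^{2d\nu_j}|\langle w_j,v\rangle|^2 ,$$

and every summand is nondecreasing in $d$. We define $\hat d(v)=\inf\{d:S_T(d)[v]>0\}$. Minimizing the objective over a compact interval merely truncates $\hat d(v)$ to that interval.

For a finite-dimensional subspace $V$, let $\hat d_V=\sup_{0\ne v\in V}\hat d(v)$. By monotonicity and continuity,

$$\hat d(v)<d\iff S_T(d)[v]>0,\qquad \hat d_V<d\iff S_T(d)\succ0\text{ on }V.\tag{2.1}$$

An exhaustive search can therefore be carried out by bisection on a smallest eigenvalue.

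Stirling's formula gives $\nu_j=1+\log(j/m)+O(m^{-1}\log m)$. The empirical law of the $\nu_j$ thus tends to that of a variable $\nu$ for which $1-\nu$ is standard exponential. We set

$$g(s)=\mathbb E[\nu e^{s\nu}]=\frac{se^s}{(1+s)^2},\qquad s>-1.$$

Finally, $G_q$ denotes a $q\times q$ matrix from the Gaussian orthogonal ensemble. It is symmetric, with independent $N(0,1)$ entries on the diagonal and $N(0,1/2)$ entries above it.

## 3. Fractionally cointegrated curves and their projections

We work in the model of [16].

**Assumption 1.**

(a) For $0\le d_S<1/2<d_N<3/2$ and an orthogonal projection $P$ of finite rank $q_N\ge1$,
$$Z_t=\mu+\Delta_+^{-d_N}PX_t+\Delta^{-d_S}(I-P)X_t .$$

(b) $X_t=\sum_{k\ge0}\psi_k\varepsilon_{t-k}$ with $\sum_kk\|\psi_k\|<\infty$. The $\varepsilon_t$ are i.i.d. and centered, with covariance $C_\varepsilon\succ0$ and a finite moment of some order above $\max\{4,2/(2d_N-1)\}$.

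(c) With $\Psi=\sum_k\psi_k$, the long-run covariance $\Omega=\Psi C_\varepsilon\Psi^*$ is positive definite.

The level $\mu$ may be random. The summability in (b) is somewhat stronger than in [16], and (c) excludes further memory reduction within the stationary component. The restriction of $\psi_k$ to scalar multiples of one operator, which [16] imposes for local Whittle estimation, is needed only in Section 4.3.

Let $\mathcal H_N=\operatorname{ran}P$, $\mathcal H_S=\operatorname{ran}(I-P)$, and

$$\delta=d_N-d_S,\qquad\kappa=\cos(\pi\delta/2),\qquad\beta_T=\bar\lambda^{\delta}\asymp(m/T)^\delta .$$

For a finite-dimensional $V\not\subset\mathcal H_S$, put $V_N=PV$, $V_S=V\cap\mathcal H_S$ and $q=\dim V_N$. Choose a linear map $B:V_N\to\mathcal H_S$ with $a+Ba\in V$ for all $a\in V_N$. Each $v\in V$ then has a unique representation

$$v=a+Ba+b,\qquad a\in V_N,\ b\in V_S.\tag{3.1}$$

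We identify $a$ and $b$ with their coordinates in $\Omega$-orthonormal bases and write $\Omega[a,b]=a'\mathbf Rb$. Then $\rho=\|\mathbf R\|$ is the largest long-run correlation between $V_N$ and $V_S$. If $V_S=\{0\}$, we set $\rho=0$.

Suppose now that $d_N<1$, so that $0<\kappa<1$. Our limits are expressed through one $2\times2$ matrix. The function $h_\theta(\nu)=\nu e^{2(\theta+\delta)\nu}$ has minimum $-1/\{2e(\theta+\delta)\}$. For $\theta\ge0$ and $0\le\tau<2e(\theta+\delta)$, define

$$\Sigma(\theta,\tau)=\begin{pmatrix}g_0&\kappa\rho g_1\\ \kappa\rho g_1&g_2\end{pmatrix},\qquad g_k=g_k(\theta,\tau)=\mathbb E\,\frac{\nu e^{(2\theta+k\delta)\nu}}{1+\tau h_\theta(\nu)}.$$

This matrix is the expectation of $h_\theta/(1+\tau h_\theta)$ times a positive definite matrix free of $(\theta,\tau)$. It is therefore strictly increasing in $\theta$ and strictly decreasing in $\tau$.

In particular, $\lambda_{\min}\Sigma(\theta,0)$ is strictly increasing. It is nonpositive at $\theta=0$ and positive for large $\theta$. Its unique zero $\theta^*(\rho)\ge0$ solves

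$$\frac{4\theta(\theta+\delta)}{(1+2\theta)^2(1+2\theta+2\delta)^2}=\kappa^2\rho^2\,\frac{(2\theta+\delta)^2}{(1+2\theta+\delta)^4}.\tag{3.2}$$

The function $\theta^*(\rho)$ is continuous and vanishes only at $\rho=0$.

## 4. Statistical results

### 4.1. Exhaustive search over a fixed subspace

Let $r_m=m^{2-2d_N}$ if $3/4<d_N<1$, and $r_m=m^{1/2}$ otherwise. For $d_N<1$, let $\zeta\sim N(0,I_q)$ be independent of $G_q$ and define

$$\Xi_q=\tfrac12G_q\,1\{d_N\le\tfrac34\}+\frac{(2\pi)^{2d_N-2}(1-d_N)}{\Gamma(d_N)^2(2d_N-1)^3}\,\zeta\zeta'\,1\{d_N\ge\tfrac34\}.$$

**Proposition 4.1.** *Suppose that Assumption 1 holds with $d_N<1$, and that $V$ is fixed.*

*(i) $\hat d_V\to_pd_N+\theta^*(\rho)$.*

*(ii) For each $\theta>0$ there is a constant $C$ such that, w.h.p., every unit vector $v\in V$ with $\hat d(v)\ge d_N+\theta$ satisfies $C^{-1}\beta_T\le\|Pv\|\le C\beta_T$.*

*(iii) If $\rho=0$ and $r_m\beta_T\to0$, then $r_m(\hat d_V-d_N)\to_d\lambda_{\max}(\Xi_q)$.*

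When $\rho>0$, the direction that appears most persistent thus approaches $\mathcal H_S$, although every fixed direction in $\mathcal H_S$ gives a stationary series. When $\dim V=1$, part (iii) gives the limit in [12, Theorem 4.1].

**Remark 4.1.** For $a\in\mathcal H_N$ and $b\in\mathcal H_S$, the pseudo-spectrum of $\langle Z_t,a+b\rangle$ near zero is approximately proportional to

$$\lambda^{-2d_N}\{\Omega[a]+2\kappa\Omega[a,b]\lambda^\delta+\Omega[b]\lambda^{2\delta}\}.$$

A negative cross term steepens it. For a fixed direction this effect disappears as the frequency band shrinks. The search keeps it alive by shrinking $a$ at the rate $\beta_T$.

### 4.2. Random search

As in [16, Table 3], let $v^{(1)},\dots,v^{(L)}$ be i.i.d. draws from a fixed nondegenerate Gaussian law on $V$, independent of the data. Put $\hat d_L=\max_{l\le L}\hat d(v^{(l)})$. Let $\varphi(a,b)$ be the density of one draw in the coordinates (3.1). For a symmetric matrix $\mathbf Q$, define

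$$\mathcal I(\mathbf Q)=\mathrm{vol}_q\int(b'\mathbf Qb)_+^{q/2}\varphi(0,b)\,db,$$

where $\mathrm{vol}_q$ is the volume of the unit ball of $\mathbb R^q$.

**Proposition 4.2.** *Suppose that Assumption 1 holds with $d_N<1$, that $V$ is fixed with $\rho>0$, and that $L\to\infty$. Put $c_T=L^{1/q}\beta_T$ and $k_\delta=\kappa g(\delta)/2$.*

*(i) If $r_mc_T\to c\in[0,\infty)$, then for real $x$ and $\mathbf X=xI-\Xi_q$,*
$$\mathbb P\{r_m(\hat d_L-d_N)<x\}\to\mathbb E\Big[1\{\mathbf X\succ0\}\exp\Big\{-\frac{(ck_\delta)^q\,\mathcal I(\mathbf R'\mathbf X^{-1}\mathbf R)}{(\det\mathbf X)^{1/2}}\Big\}\Big].$$
*For $c=0$ this is the law of $\lambda_{\max}(\Xi_q)$.*

*(ii) If $r_mc_T\to\infty$ and $c_T\to0$, the limit is Fréchet: for $x>0$,*
$$\mathbb P\{(\hat d_L-d_N)/c_T<x\}\to\exp\{-(k_\delta/x)^q\,\mathcal I(\mathbf R'\mathbf R)\}.$$

*(iii) If $c_T\to c\in(0,\infty)$, then for $x>0$,*
$$\mathbb P\{\hat d_L-d_N<x\}\to\exp\Big\{-\frac{c^q}{g(2x)^q}\,\mathcal I\big(\kappa^2g(2x+\delta)^2\mathbf R'\mathbf R-g(2x)g(2x+2\delta)I\big)\Big\}.$$
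*This is a continuous law on $(0,\theta^*(\rho))$.*

*(iv) If $c_T\to\infty$, then $\hat d_L\to_pd_N+\theta^*(\rho)$.*

Applying the proposition along subsequences gives the exact condition for consistency.

**Corollary 4.1.** *In the setting of Proposition 4.2, $\hat d_L\to_pd_N$ if and only if $L=o\{(T/m)^{q\delta}\}$.*

### 4.3. A growing number of basis functions

Curves offer infinitely many coordinates, so we next let the search space grow.

**Assumption 2.** Assumption 1 holds with $d_N<1$, Gaussian $\varepsilon_t$, and $\psi_k=\phi_k\Psi$ for scalars $\phi_k$. The space $V$ is spanned by the first $J$ elements of a fixed orthonormal basis of $\mathcal H$. Moreover, $J\to\infty$, $J/(2m)\to\gamma\in[0,\infty]$ and $m^3/T^2\to0$.

The last condition allows the bandwidth $m\approx T^{0.65}$ used in [16]. Let $\rho_\infty$ be the supremum of the long-run correlations between $\mathcal H_N$ and $\mathcal H_S$, and use it in place of $\rho$ in $\Sigma$. Call a pair with $\theta>0$ and $0<\tau<2e(\theta+\delta)$ *feasible* if

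$$\Sigma(\theta,\tau)\succ0\qquad\text{and}\qquad\tau g_2(\theta,\tau)>\gamma.\tag{4.1}$$

Let $\theta^*(\rho_\infty,\gamma)$ be the infimum of $\theta$ over feasible pairs.

Dependence between Fourier ordinates adds one constraint. For $b\in\mathcal H_S$ with $\Omega[b]=1$, the variable $2m\bar\lambda^{2d_S}S_T(d_N+\theta)[b]$ is a weighted sum of independent $\chi_1^2$ variables, with weights that do not depend on $b$. Let $-1/\bar\tau_T(\theta)$ be the smallest weight. Let $\theta_T^*$ be the infimum of $\theta$ over feasible pairs with $\tau<\bar\tau_T(\theta)$. This number is nonrandom and is at least $\theta^*(\rho_\infty,\gamma)$.

**Proposition 4.3.** *Suppose that Assumption 2 holds.*

*(i) If $\gamma<1-e^{-1}$, then $\theta_T^*=O(1)$ and $\hat d_V=d_N+\theta^*_T+o_p(1)$. Otherwise $\hat d_V\to_p\infty$.*

*(ii) There is $\gamma_0>0$ such that $\theta_T^*\to\theta^*(\rho_\infty,\gamma)$ whenever $\gamma<\gamma_0$. If $d_S=0$, one may take $\gamma_0=1-e^{-1}$.*

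*(iii) $\theta^*(\rho_\infty,0)=\theta^*(\rho_\infty)$, and $\theta^*(\rho_\infty,\gamma)>0$ for $\gamma>0$.*

**Corollary 4.2.** *Under Assumption 2, $\hat d_V\to_pd_N$ if and only if $\rho_\infty=0$ and $J/m\to0$.*

### 4.4. A screened search

Proposition 4.1(ii) suggests a repair, because the misleading directions carry little of the sample variance. Let $\hat C$ be the sample covariance operator of $Z_t$, and define

$$\mathcal S_T=\{v\in V:\|v\|=1,\ \hat C[v]\ge\operatorname{tr}\hat C/\log T\},\qquad\tilde d=\sup_{v\in\mathcal S_T}\hat d(v).$$

Here $V$ may depend on $T$ and may be all of $\mathcal H$. We require only that it contain a fixed finite-dimensional subspace $V_0$ with $PV_0=\mathcal H_N$.

**Proposition 4.4.** *Suppose that Assumption 1 holds and $r_m(\beta_T\sqrt{\log T}+m/T)\to0$.*

*(i) If $d_N<1$, then $r_m(\tilde d-d_N)\to_d\lambda_{\max}(\Xi_{q_N})$.*

*(ii) If $1<d_N<3/2$ and $q_N\ge2$, then $\sqrt m(\tilde d-d_N)\to_d\frac12\lambda_{\max}(G_{q_N-1})$.*

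Neither limit depends on $\Omega$, on $d_S$ or on the size of $V$.

**Remark 4.2.** For $d_N>1$, the estimate from a fixed nonstationary direction tends to one; see [12, Theorem 3.2] and [16, Proposition B.1]. The cause is a term in the Fourier transform proportional to the last observation. This term has rank one, so the search can avoid it at the cost of one dimension.

## 5. Numerical illustrations

The following values come from the limit formulas; they are not simulation results. The table reports the overshoot $\theta^*(\rho)$ from (3.2).

| | $\delta=0.25$ | $\delta=0.50$ | $\delta=0.65$ |
|---|---|---|---|
| $\rho=0.5$ | 0.015 | 0.013 | 0.008 |
| $\rho=0.9$ | 0.086 | 0.056 | 0.030 |

For comparison, the usual standard error $1/(2\sqrt m)$ is $0.053$ when $T=1000$ and $m=90$. At these values, $\delta=0.65$, $q=3$ and $L=20$ already give $c_T\approx1.0$. The simulation design of [16] introduces no correlation between the components, so it would not display the overshoot.

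The search affects inference even when $\rho=0$. For $q=2$, $\lambda_{\max}(G_2)$ has the law of $(\xi+\chi_2)/\sqrt2$, with independent standard normal and chi variables. For $d_N<3/4$, the nominal 95% interval $\hat d_V\pm1.96/(2\sqrt m)$ then has limiting coverage of about $0.90$.

## 6. Conclusion

Maximizing over directions and letting the sample grow do not commute in a fractionally cointegrated system. The discrepancy is governed by the long-run correlation, by $L^{1/q}(m/T)^\delta$ and by $J/m$. A variance screen removes it.

Three cases are not covered here: $d_N=1$, searches based on differenced data, and Proposition 4.3 without Gaussianity or scalar coefficients.

## Appendix A. Mathematical appendix

Below, $c$ and $C$ denote generic positive constants, except for the limit $c$ in Proposition 4.2. Put $e_{jt}=T^{-1/2}e^{\mathrm it\lambda_j}1\{1\le t\le T\}$ and

$$z_j=\lambda_j^{d_N}Pw_j+\lambda_j^{d_S}(I-P)w_j,\qquad\Phi=e^{\mathrm i\pi d_N/2}P+e^{\mathrm i\pi d_S/2}(I-P),$$

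$$\eta_j=\Phi\Psi\sum_te_{jt}\varepsilon_t,\qquad Y_t=\Delta_+^{-d_N}PX_t,\qquad\zeta_T=T^{1/2-d_N}Y_T.$$

We begin with two lemmas. The first adapts the Fourier decomposition in [12] to operator coefficients.

**Lemma A.1.** *Under Assumption 1, uniformly in $j\le m$,*

$$z_j=\eta_j+\alpha_j\zeta_T+\sum_tR_{jt}\varepsilon_t,\qquad|\alpha_j|=(2\pi j)^{d_N-1}\{1+O(\lambda_j)\},$$

*where $\alpha_j$ and the operators $R_{jt}$ are nonrandom. With $d_*=\max\{d_S,d_N-1\}<1/2$,*

$$\Big(\sum_t\|R_{jt}\|^2\Big)^{1/2}\le C(j^{-1/2}+\lambda_j),\qquad T^{-1/2}\sum_{t=1}^T\|R_{jt}\|\le C(j^{d_*-1}+\lambda_j).\tag{A.1}$$

*If $d_S=0$, the first bound holds for $(I-P)R_{jt}$ with $T^{-1/2}$ in place of $j^{-1/2}$.*

*Proof.* Fix $d\in\{d_S,d_N-1\}$ and write $\lambda=\lambda_j$. Let $\pi_k$ be the coefficients of $\Delta^{-d}$, and let $\Pi_n=\sum_{k\ge n}\pi_ke^{\mathrm ik\lambda}$. For $k\ge1$ the $\pi_k$ are monotone and $O(k^{d-1})$. Summation by parts gives $|\Pi_n|\le Cn^{d-1}/\lambda$ for $n\geq 1$. Direct summation, with $\Pi_0=(1-e^{\mathrm i\lambda})^{-d}$, gives $|\Pi_n|\le C\max\{n^d,\lambda^{-d}\}$. Splitting sums at $n=1/\lambda$, we obtain

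$$\sum_{n\ge1}|\Pi_n|^2\le C\lambda^{-1-2d},\qquad\sum_{n\in\mathcal N}|\Pi_n|\le CT\lambda^{-d}j^{\max(d,0)-1}$$

for every set $\mathcal N$ of at most $T$ positive integers. If $d=0$, both sums vanish.

In the Fourier transform of $\Delta^{-d}X$, the coefficient of $T^{-1/2}e^{\mathrm it\lambda}X_t$ is $\Pi_0-\Pi_{T+1-t}$ for $1\le t\le T$, and $\Pi_{1-t}-\Pi_{T+1-t}$ for $t\le0$. For $\Delta_+^{-d}X$, the terms with $t\le0$ are absent. Since $\lambda^d\Pi_0=e^{\mathrm i\pi d/2}+O(\lambda)$, either transform multiplied by $\lambda^d$ equals

$$\sum_t(e^{\mathrm i\pi d/2}e_{jt}+\varrho_t)X_t ,$$

where the scalar sequence $\varrho$ and all its shifts obey the bounds (A.1).

The coefficient of $\varepsilon_t$ in this sum is $\sum_k(e^{\mathrm i\pi d/2}e_{j,t+k}+\varrho_{t+k})\psi_k$. The sequence $(e_{j,t+k}-e_{jt})_t$ has $\ell^2$ norm at most $k\lambda+(2k/T)^{1/2}$ and $\ell^1$ norm at most $T^{1/2}(k\lambda+2k/T)$. Summing against $\|\psi_k\|$ proves the claims for the stationary component.

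For the nonstationary component, summation by parts with $Y_0=0$ gives

$$(1-e^{\mathrm i\lambda})Pw_j=\sum_te_{jt}\Delta Y_t-T^{-1/2}e^{\mathrm i\lambda}Y_T.$$

Apply the preceding argument to $\Delta Y_t=\Delta_+^{-(d_N-1)}PX_t$, and use $\lambda/(1-e^{\mathrm i\lambda})=\mathrm i+O(\lambda)$. ∎

Define a self-adjoint operator by $A_T(s)[x]=m^{-1}\sum_j\nu_je^{s\nu_j}|\langle z_j,x\rangle|^2$. Let $\Omega_\kappa$ be $\Omega$ with its blocks between $\mathcal H_N$ and $\mathcal H_S$ multiplied by $\kappa$.

**Lemma A.2.** *Suppose that Assumption 1 holds, and let $s_T\to s\ge0$ be nonrandom. In operator norm,*

$$A_T(s_T)=g(s_T)\Omega_\kappa+m^{-1/2}\mathcal G_T+\omega_T\,\zeta_T\otimes\zeta_T+\zeta_T\otimes f_T+f_T\otimes\zeta_T+o_p(m^{-1/2})+O_p(\lambda_m).$$

*Here $\|\mathcal G_T\|+\|\zeta_T\|=O_p(1)$, and*

$$\omega_T=(2\pi m/e)^{2d_N-2}\{g(s+2d_N-2)+o(1)\},\qquad\|f_T\|=O_p\{m^{d_N-1}(m^{-1/2}+\lambda_m)\}.$$

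*If $s=0$, then in an $\Omega$-orthonormal basis of $\mathcal H_N$, the quadratic form $\mathcal G_T$ and the linear form $\langle\zeta_T,\cdot\rangle$ converge jointly in law to $G_{q_N}$ and $\sigma\zeta$. The limits are independent, $\zeta$ is standard normal, and $\sigma^{-2}=(2d_N-1)\Gamma(d_N)^2$.*

*Proof.* Let $\ell_j=m^{-1}\nu_je^{s_T\nu_j}$. For any fixed small $\epsilon>0$ and large $T$, we have $|\ell_j|\le Cm^{-1}(j/m)^{-\epsilon}$. Comparison with an integral gives $\sum_j\ell_j=g(s_T)+o(m^{-1/2})$, and also the stated form of $\omega_T=\sum_j\ell_j|\alpha_j|^2$.

For nonrandom operators $B_{jt}$, consider the bilinear tensor product

$$\mathcal Q=\sum_j\ell_j\Big(\sum_tB_{jt}\varepsilon_t\Big)\otimes\bar\eta_j=\sum_{t,u}(K_{tu}\varepsilon_t)\otimes\overline{\Phi\Psi\varepsilon_u},\qquad K_{tu}=\sum_j\ell_j\bar e_{ju}B_{jt}.$$

Orthonormality of the sequences $e_j$ gives $\sum_u\|K_{tu}x\|^2=\sum_j\ell_j^2\|B_{jt}x\|^2$. Independence and finite fourth moments therefore imply

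$$\mathbb E\|\mathcal Q-\mathbb E\mathcal Q\|_F^2\le C\sum_j\ell_j^2\sum_t\|B_{jt}\|^2.\tag{A.2}$$

Now insert Lemma A.1 into $A_T(s_T)$. Apart from $\omega_T\,\zeta_T\otimes\zeta_T$, there are four kinds of terms.

- The terms quadratic in $\eta_j$ have mean $\Omega_\kappa\sum_j\ell_j$. Their centered sum defines $m^{-1/2}\mathcal G_T$, and (A.2) gives $\mathcal G_T=O_p(1)$.
- For the products of $\eta_j$ and the remainder, (A.2) gives variance $o(m^{-1})$. By the second bound in (A.1), their mean is at most $C\sum_j|\ell_j|(j^{d_*-1}+\lambda_j)=o(m^{-1/2})+O(\lambda_m)$.
- The terms quadratic in the remainder have expected norm at most $C\sum_j|\ell_j|(j^{-1}+\lambda_j^2)$, which is negligible.
- The terms linear in $\zeta_T$ define $f_T$. Since the $\eta_j$ are orthogonal,
$$\mathbb E\|f_T\|\le C\Big(\sum_j\ell_j^2|\alpha_j|^2\Big)^{1/2}+C\sum_j|\ell_j\alpha_j|(j^{-1/2}+\lambda_j).$$
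This has the stated order because $d_N>1/2$.

Next, $\zeta_T=\sum_{t=1}^Tp_tPX_t$, where the $p_t$ are positive and monotone, $\max_tp_t\to0$ and $\sum_tp_t^2\to\sigma^2$. A shift by $k$ changes $p$ by at most $2k\max_tp_t$ in $\ell^2$. Hence $\zeta_T=\sum_tp_tP\Psi\varepsilon_t+o_p(1)$.

For the joint limit, let $\xi_t$ list the inner products of $\Psi\varepsilon_t$ with the basis vectors. The $\xi_t$ are i.i.d. with identity covariance. On $\mathcal H_N$,

$$\mathcal G_T=\sum_{t\ne u}k_{tu}\xi_t\xi_u'+O_p\{(m/T)^{1/2}\},\qquad k_{tu}=\frac{\sqrt m}{T}\sum_j\ell_j\cos\{(t-u)\lambda_j\}.$$

The circulant matrix $(k_{tu})$ has operator norm $o(1)$ and satisfies $\sum_uk_{tu}^2=O(T^{-1})$. The pair $(\sum_{t\ne u}k_{tu}\xi_t\xi_u',\sum_tp_t\xi_t)$ is affine in each $\xi_t$, with a slope of $L^3$ norm $O(T^{-1/2}+p_t)$. As in [15], replace the $\xi_t$ by Gaussian vectors one at a time. The expectation of a smooth test function changes by at most $C\sum_t(T^{-1/2}+p_t)^3\to0$.

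For Gaussian $\xi_t$, the Fourier ordinates are i.i.d. standard complex normal. Since $m\sum_j\ell_j^2\to\mathbb E\nu^2=1$, Lindeberg's theorem gives the limit $G_{q_N}$. Compressing $(k_{tu})$ to the orthogonal complement of $p$ changes it by a matrix of rank at most two and norm $o(1)$. This changes $\mathcal G_T$ by $o_p(1)$ and makes it independent of $\sum_tp_t\xi_t$. ∎

### Proofs of the main results

For $a\in\mathcal H_N$ and $b\in\mathcal H_S$, put

$$M_T(\theta)[a+b]=A_T(2\theta)[a]+2A_T(2\theta+\delta)[a,b]+A_T(2\theta+2\delta)[b].$$

Since $\lambda_j^\delta=\beta_Te^{\delta\nu_j}$, we have the exact identity

$$\bar\lambda^{2d_N}S_T(d_N+\theta)[v]=M_T(\theta)[Pv+\beta_T(I-P)v].\tag{A.3}$$

Let $d_N<1$, let $V$ be fixed, and let $\theta_T\to\theta\ge0$. In the coordinates (3.1), the right side of (A.3) at $\theta_T$ is

$$a'\mathbf A_Ta+2\beta_T\,a'\mathbf C_Tb+\beta_T^2\,b'\mathbf D_Tb.\tag{A.4}$$

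Because $\lambda_m=o(\beta_T)$, Lemma A.2 shows that, up to errors $O_p(r_m^{-1}+\beta_T)$,

$$\mathbf A_T=g(2\theta_T)I,\qquad\mathbf C_T=\kappa g(2\theta_T+\delta)\mathbf R,\qquad\mathbf D_T=g(2\theta_T+2\delta)I.\tag{A.5}$$

Using $g(0)=0$, $g'(0)=1$ and the sign symmetry of the law of $G_q$, the lemma also gives

$$r_m\mathbf A_T\to_d2(xI-\Xi_q)\qquad\text{if }\theta_T=x/r_m\text{ and }r_m\beta_T\to0.\tag{A.6}$$

**Proof of Proposition 4.1.** By (2.1), $\hat d_V<d_N+\theta_T$ exactly when

$$\begin{pmatrix}\mathbf A_T&\mathbf C_T\\ \mathbf C_T'&\mathbf D_T\end{pmatrix}\succ0.$$

For fixed $\theta>0$, this matrix converges by (A.5). The singular value decomposition of $\mathbf R$ shows that the smallest eigenvalue of the limit has the sign of $\lambda_{\min}\Sigma(\theta,0)$, which is the sign of $\theta-\theta^*(\rho)$. If $\theta_T\uparrow0$ slowly enough, then $\mathbf A_T\prec0$ w.h.p. These two facts prove (i).

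If $\hat d(v)\ge d_N+\theta$, then (A.4) is nonpositive. By (A.5), w.h.p. this forces $|a|^2+\beta_T^2|b|^2\le C\beta_T|a||b|$. Hence $|a|\asymp\beta_T|b|$, and $|b|\asymp1$ for a unit vector. This proves (ii).

In (iii), take $\theta_T=x/r_m$. Then $\mathbf C_T=O_p(r_m^{-1})$ and $\mathbf D_T\to_pg(2\delta)I\succ0$. By (A.6), $r_m(\mathbf A_T-\mathbf C_T\mathbf D_T^{-1}\mathbf C_T')\to_d2(xI-\Xi_q)$. The claim follows because $\lambda_{\max}(\Xi_q)$ has no atoms. ∎

**Proof of Proposition 4.2.** Take $\theta_T=xu_T$, where $u_T$ equals $1/r_m$, $c_T$ and $1$ in cases (i), (ii) and (iii), respectively. In each case, $u_T\to u\in\{0,1\}$ and $c_T/u_T\to c_0<\infty$. Since $L\to\infty$, it follows that $\beta_T/u_T\to0$.

By (A.5) and (A.6), $(\mathbf A_T/u_T,\mathbf C_T,\mathbf D_T)$ converges in law to a limit $(\mathbf A,\mathbf C,\mathbf D)$. In the three cases, $\mathbf A$ equals $2(xI-\Xi_q)$, $2xI$ and $g(2x)I$. In all cases,

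$$\mathbf C=\kappa g(2xu+\delta)\mathbf R,\qquad\mathbf D=g(2xu+2\delta)I\succ0,$$

and $\lambda_{\min}(\mathbf A)\ne0$ almost surely. By Skorokhod's representation, we may take the convergence to be almost sure.

Let $\pi_T$ be the probability, given the data, that one draw makes (A.4) nonpositive. Then

$$\mathbb P(\hat d_L<d_N+\theta_T)=\mathbb E(1-\pi_T)^L.$$

The form (A.4) divided by $u_T$ converges pointwise to $a'\mathbf Aa$. Thus, if $\lambda_{\min}(\mathbf A)<0$, then $\liminf\pi_T>0$ and $(1-\pi_T)^L\to0$.

Suppose instead that $\mathbf A\succ0$. For fixed $b$, the values of $a$ that make (A.4) nonpositive form a possibly empty ellipsoid of volume

$$\mathrm{vol}_q\,\beta_T^q(\det\mathbf A_T)^{-1/2}\{b'(\mathbf C_T'\mathbf A_T^{-1}\mathbf C_T-\mathbf D_T)b\}_+^{q/2}.$$

This ellipsoid lies within distance $2\beta_T\|\mathbf A_T^{-1}\|\|\mathbf C_T\||b|\to0$ of the origin. Since $|b|^q\sup_a\varphi(a,b)$ is integrable, dominated convergence gives

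$$L\pi_T\to c_0^q(\det\mathbf A)^{-1/2}\,\mathcal I(\mathbf C'\mathbf A^{-1}\mathbf C-u\mathbf D).$$

Substitution and bounded convergence yield the formulas in (i)–(iii). The limit in (iii) is continuous, tends to zero as $x\downarrow0$, and equals one exactly when $x\ge\theta^*(\rho)$.

For (iv), bound $\hat d_L$ above by $\hat d_V$. Bound it below by the maximum over the first $\lfloor(c/\beta_T)^q\rfloor$ draws, apply (iii), and let $c\to\infty$. ∎

The next proof uses two published facts.

**(F1)** (Gordon [7]; see [4, Section 3].) Let $\mathcal C\subset\mathbb R^{n_1}$ be a closed cone, not necessarily convex. Let $w=\mathbb E\sup\{\xi'z:z\in\mathcal C,|z|\le1\}$, with $\xi$ standard normal. If $w<\sqrt{k-1}$, a uniformly random subspace of codimension $k$ meets $\mathcal C$ only at zero with probability at least $1-\exp\{-(\sqrt{k-1}-w)^2/2\}$.

**(F2)** ([6, Theorem II.13].) For $k\ge l$, all singular values of a $k\times l$ standard Gaussian matrix lie within $\sqrt l+x$ of $\sqrt k$ with probability at least $1-2e^{-x^2/2}$.

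**Proof of Proposition 4.3.** Since $\hat d_V$ is nondecreasing in $J$, we may assume $\gamma<1$. It suffices to prove each convergence along a further subsequence of an arbitrary subsequence. Put $n=2m$.

*Step 1: reduction to a Gaussian matrix.* For large $J$ we have $PV=\mathcal H_N$, and the map $B$ can be held fixed. If $b\in\mathcal H_S$ has projection $b_J$ on $V$, then $b_J-(I+B)Pb_J$ lies in $V_S$ and tends to $b$. Hence the correlation $\rho$ of $V$ increases to $\rho_\infty$.

For $a\in\mathcal H_N$ and $b\in\mathcal H_S$, let $y(a+b)\in\mathbb R^n$ list the real and imaginary parts of $\sqrt2\langle z_j,a+e^{\delta\nu_j}b\rangle$. Then $M_T(\theta)[x]=n^{-1}y(x)'Hy(x)$, where $H=H(\theta)$ is diagonal and contains each $\nu_je^{2\theta\nu_j}$ twice. For fixed $\theta>0$, $\|H\|$ is bounded.

Split $V_S$ into $\Omega$-orthogonal parts $V_1$ and $V_2$, where $V_2$ consists of the vectors $\Omega$-orthogonal to $\mathcal H_N+B\mathcal H_N$. Then $\dim V_1\le2q_N$ and $J_2:=\dim V_2=\gamma n+o(n)$. Let $U$ have the columns $y(a+\beta_TBa)$ and $y(b)$, where $a$ and $b$ run through $\Omega$-orthonormal bases of $\mathcal H_N$ and $V_1$. Along a subsequence, the correlation matrix of these bases converges to a matrix $\mathbf R$ of norm $\rho_\infty$.

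Under Assumption 2, the columns $y(b)$ for an $\Omega$-orthonormal basis of $V_2$ are i.i.d. Gaussian and independent of $U$. Lemma A.1, applied to these scalar series, represents them as $\Lambda W$. Here $W$ is an $n_1\times J_2$ standard Gaussian matrix and

$$\Lambda=\Lambda_0Q+E,\qquad\Lambda_0=\operatorname{diag}(e^{\delta\nu_j}),\qquad QQ'=I_n,$$

with each diagonal entry again repeated twice. By restricting to the span of the rows of $Q$ and $E$, we may take $n\le n_1\le2n$. The two rows of $E$ at frequency $j$ have squared norm at most $Ce^{2\delta\nu_j}(j^{-1}+\lambda_j^2)$. Thus $\|E\|_F=O(1)$, and the last assertion of Lemma A.1 gives $\|E\|_F\to0$ if $d_S=0$. By (2.1) and (A.3),

$$\hat d_V<d_N+\theta\iff(U,\Lambda W)'H(U,\Lambda W)\succ0.\tag{A.7}$$

Let $D=D(\theta)=\Lambda'H\Lambda$, so that $\lambda_{\min}(D)=-1/\bar\tau_T(\theta)$. The row bounds show that, for each $\theta\ge0$, $D$ is within bounded Hilbert–Schmidt distance of $Q'\Lambda_0H\Lambda_0Q$. The nonzero eigenvalues of the latter are the $h_\theta(\nu_j)$.

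The functions $\bar\tau_T$ are nondecreasing. By Helly's theorem, they converge pointwise along a subsequence to a nondecreasing function $\bar\tau$. The Hoffman–Wielandt inequality gives

$$c\le\bar\tau(\theta)\le2e(\theta+\delta),$$

with equality on the right if $d_S=0$.

For $\theta>0$ and $0<\tau<\bar\tau(\theta)$, put

$$K_\tau=H-\tau H\Lambda(I+\tau D)^{-1}\Lambda'H.$$

Then $\Lambda'K_\tau\Lambda=D(I+\tau D)^{-1}$. By the resolvent identity, $K_\tau$ is within bounded Hilbert–Schmidt distance of the diagonal matrix $H(I+\tau\Lambda_0^2H)^{-1}$.

Let $U_0$ be $U$ with $z_j$ replaced by $\eta_j$ and the terms $\beta_TBa$ dropped. Lemma A.1 and $d_N<1$ give $\|U-U_0\|_F^2=o_p(n)$. The entries of $U_0$ are Gaussian, have bounded variances and are independent across frequencies. The law of large numbers therefore gives

$$\frac1n\operatorname{tr}\Lambda'K_\tau\Lambda\to g_2,\qquad\frac1nU'K_\tau U\to_p\begin{pmatrix}g_0I&\kappa g_1\mathbf R\\ \kappa g_1\mathbf R'&g_2I\end{pmatrix}.\tag{A.8}$$

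When $g_2>0$, the last matrix is positive definite, or semidefinite, exactly when $\Sigma(\theta,\tau)$ is.

*Step 2: the deterministic problem.* Let $\theta_\infty$ be the infimum of $\theta$ over feasible pairs with $\tau<\bar\tau(\theta)$. We repeatedly use the following consequence of strict monotonicity:

$$\text{if (4.1) holds weakly at }(\theta,\tau),\text{ then it holds strictly at }(\theta',\tau)\text{ for all }\theta'>\theta.\tag{A.9}$$

If $\gamma=0$, then $\tau$ may be taken arbitrarily small, so $\theta_T^*=\theta_\infty=\theta^*(\rho_\infty,0)=\theta^*(\rho_\infty)$.

Let $\gamma>0$. Clearly $\limsup\theta_T^*\le\theta_\infty$. Conversely, suppose that $(\theta,\tau_T)$ is feasible along a subsequence, with $\tau_T<\bar\tau_T(\theta)$ and $\tau_T\to\tau$. Then $0<\tau\le\bar\tau(\theta)$, and (4.1) holds weakly at $(\theta',\tau)$ for every $\theta'>\theta$. Applying (A.9) and then decreasing $\tau$ slightly gives $\theta_\infty\le\theta$. Hence $\theta_T^*\to\theta_\infty$.

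We always have $\tau g_2<\mathbb P(\nu>0)=1-e^{-1}$. For a small fixed $\tau$ and $\theta\to\infty$, $\tau g_2$ tends to this bound and $\Sigma(\theta,\tau)$ tends to a positive definite matrix. Thus $\theta_\infty<\infty$ exactly when $\gamma<1-e^{-1}$.

For (ii), choose $\tau_0>0$ below $2e\delta$ and $\liminf_T\bar\tau_T(0)$, with $g_2(0,\tau_0)>0$. Set $\gamma_0=\tau_0g_2(0,\tau_0)$. If $\gamma<\gamma_0$ and $(\theta,\tau)$ is feasible, then so is $(\theta,\min\{\tau,\tau_0\})$. The extra constraint then has no effect. If $d_S=0$, it has no effect in the limit for any $\gamma$, because $\bar\tau(\theta)=2e(\theta+\delta)$.

For (iii), let $\gamma>0$. A feasible pair with $\theta\le1$ has $\tau\ge\tau_1:=\min\{\delta,\gamma/g(2+2\delta)\}$, and so $g_0(\theta,\tau_1)>0$. Since $g_0(0,\tau_1)<g_0(0,0)=0$, such $\theta$ are bounded away from zero.

It remains to prove that $\hat d_V-d_N\to_p\theta_\infty$.

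*Step 3: upper bound.* Let $(\theta,\tau)$ be feasible with $\tau<\bar\tau(\theta)$. By (A.8), $U'HU\succeq U'K_\tau U\succeq cnI$ w.h.p. Condition on such a $U$, and consider the closed cone

$$\mathcal C=\{z\in\mathbb R^{n_1}:\min_u(Uu+\Lambda z)'H(Uu+\Lambda z)\le0\}.$$

The matrix $W$ is almost surely injective. The event (A.7) therefore occurs if $\operatorname{ran}W\cap\mathcal C=\{0\}$. For any $\xi$, completing the square in $z$ gives

$$\begin{aligned}\operatorname{dist}^2(\xi,\mathcal C)&\ge\min_{u,z}\{|z-\xi|^2+\tau(Uu+\Lambda z)'H(Uu+\Lambda z)\}\\&=\tau\min_u(Uu+\Lambda\xi)'K_\tau(Uu+\Lambda\xi).\end{aligned}$$

For standard normal $\xi$, the last expression has conditional mean $\tau\operatorname{tr}\Lambda'K_\tau\Lambda-O_p(1)$, since $U$ has a bounded number of columns. The square of the supremum in (F1) equals $|\xi|^2-\operatorname{dist}^2(\xi,\mathcal C)$. Consequently,

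$$w^2\le n_1-n\tau g_2+o_p(n).$$

The range of $W$ is uniformly distributed and has codimension $n_1-n\gamma+o(n)$. Since $\tau g_2>\gamma$, (F1) shows that $\hat d_V<d_N+\theta$ w.h.p.

*Step 4: lower bound.* If $\gamma=0$, apply Proposition 4.1 with a fixed $J$, and then let $J$ increase.

Let $\gamma>0$. Suppose that, for some $\theta_1>0$, the event $\{\hat d_V<d_N+\theta_1\}$ has probability bounded away from zero along a subsequence. We work on this event and show that $\theta_\infty\le\theta_1$.

Fix $\theta>\theta_1$ and $\gamma'\in(\gamma,1)$. The matrix $D(\theta)-D(\theta_1)$ is positive semidefinite. By the Hoffman–Wielandt inequality, at least $\gamma'n$ of its eigenvalues exceed a positive constant. Hence (A.7) and (F2) imply, outside an event of vanishing probability,

$$\mathbf M:=W'D(\theta)W\succeq cnI,\qquad\|W\|^2\le Cn.\tag{A.10}$$

In particular, $\hat\tau=\operatorname{tr}\mathbf M^{-1}$ lies in a fixed compact subset of $(0,\infty)$.

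We now use the leave-one-out method of random matrix theory; compare [18]. Rotate $\mathbb R^{n_1}$ so that $D=\operatorname{diag}(D_i)$. Let $x_i'$ be the rows of $W$, and put $\mathbf M_i=\mathbf M-D_ix_ix_i'$. A unit eigenvector $v_i$ for the smallest eigenvalue of $\mathbf M_i$ can be chosen independently of $x_i$. Thus, uniformly in $i$,

$$\lambda_{\min}(\mathbf M_i)\ge\lambda_{\min}(\mathbf M)-|D_i|(v_i'x_i)^2\ge cn-O_p(\log n).$$

Given any $\mathbf M_i\succeq cnI/2$, the variable $\hat\tau_i=x_i'\mathbf M_i^{-1}x_i$ has mean $\operatorname{tr}\mathbf M_i^{-1}$ and fourth central moment $O(n^{-2})$. Also, $\mathbf M_i^{-1}-\mathbf M^{-1}$ has rank at most one and norm $O(n^{-1})$. A union bound gives $\max_i|\hat\tau_i-\hat\tau|=o_p(1)$.

Let $F=W\mathbf M^{-1}W'$, which has bounded norm by (A.10). The Sherman–Morrison and determinant identities give

$$F_{ii}=\frac{\hat\tau_i}{1+D_i\hat\tau_i},\qquad1+D_i\hat\tau_i=\frac{\det\mathbf M}{\det\mathbf M_i}>0.$$

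It follows that $I+\hat\tau D\succeq cI$, and that $F_{ii}=\hat\tau/(1+\hat\tau D_i)+o_p(1)$ uniformly in $i$. Since $\operatorname{tr}DF=J_2$,

$$\hat\tau\,n^{-1}\operatorname{tr}\Lambda'K_{\hat\tau}\Lambda=\gamma+o_p(1).\tag{A.11}$$

The off-diagonal entries of $F$ are controlled by symmetry. Changing the signs of rows of $W$ preserves its law and the event (A.10), and multiplies $F_{ik}$ by the product of two signs. For fixed $u$, the vector $\mathbf y=\Lambda'HU_0u$ is Gaussian, has bounded variances and is independent of $W$. Therefore

$$\mathbb E\Big[1_{(\mathrm{A.10})}\Big(\sum_{i\ne k}\mathbf y_i\mathbf y_kF_{ik}\Big)^2\Big]\le C\,\mathbb E\big[1_{(\mathrm{A.10})}\|F\|_F^2\big]\le Cn.$$

The Schur complement of $\mathbf M$ in (A.7) is positive definite. Combining the diagonal and off-diagonal estimates gives

$$0\preceq U'HU-U'H\Lambda F\Lambda'HU=U'K_{\hat\tau}U+o_p(n).\tag{A.12}$$

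By compactness, there is a nonrandom $\tau>0$ such that, on our event, $\hat\tau$ falls in each neighborhood of $\tau$ with probability not tending to zero. The bound $I+\hat\tau D\succeq cI$ gives $\tau<\bar\tau(\theta)$. It also gives $\|K_{\hat\tau}-K_\tau\|\le C|\hat\tau-\tau|$ for $\hat\tau$ near $\tau$.

Comparing (A.11) and (A.12) with (A.8), and shrinking the neighborhood, we obtain $\tau g_2(\theta,\tau)=\gamma$ and $\Sigma(\theta,\tau)\succeq0$. By (A.9), $\theta_\infty\le\theta$. Letting $\theta\downarrow\theta_1$ completes the proof. ∎

**Proof of Proposition 4.4.** By [16, Lemma A.1 and the proof of Proposition 4.1], $T^{1-2d_N}P\hat CP$ converges in law to an operator that is almost surely positive definite on $\mathcal H_N$. Stationarity gives $\operatorname{tr}(I-P)\hat C(I-P)=O_p(1)$. Hence, uniformly over unit vectors,

$$\hat C[v]\le2\|Pv\|^2\operatorname{tr}\hat C+O_p(1).$$

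Two consequences hold w.h.p. First, every $v\in\mathcal S_T$ satisfies $\|Pv\|^2\ge1/(4\log T)$. Second, with $B$ chosen for $V_0$, the set $\mathcal S_T$ contains a multiple of $a+Ba$ for every nonzero $a\in\mathcal H_N$.

Take $\theta_T=x/r_m$. For $v\in\mathcal S_T$, write $a=Pv$ and $b=\beta_T(I-P)v$. The first consequence gives $\|b\|=o(r_m^{-1})\|a\|$ uniformly. By (2.1) and (A.3), the event that $M_T(\theta_T)[a+b]>0$ throughout $\mathcal S_T$ lies between $\{\tilde d<d_N+\theta_T\}$ and $\{\tilde d\le d_N+\theta_T\}$. The limit laws are continuous, so it suffices to find the limiting probability of this event.

If $d_N<1$, Lemma A.2 gives, uniformly on $\mathcal S_T$,

$$r_mM_T(\theta_T)[a+b]=r_mA_T(2\theta_T)[a]+o_p(1)\|a\|^2.$$

As in (A.6), $r_mA_T(2\theta_T)\to_d2(xI-\Xi_{q_N})$ on $\mathcal H_N$. By the second consequence, all directions $a$ occur. This proves (i).

If $d_N>1$, then $\omega_T$ is positive and of order $m^{2d_N-2}$. Since $\zeta_T\in\mathcal H_N$, the terms of $M_T(\theta_T)[a+b]$ that involve the vectors $f_T$ are bounded in absolute value by

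$$|\langle\zeta_T,a\rangle|\,\|a\|\,O_p\{m^{d_N-1}(m^{-1/2}+\lambda_m)\}\le\tfrac12\omega_T\langle\zeta_T,a\rangle^2+o_p(m^{-1/2})\|a\|^2.$$

Thus, uniformly on $\mathcal S_T$ and with $\vartheta_v\in[1/2,3/2]$,

$$\sqrt m\,M_T(\theta_T)[a+b]=(2x\Omega+\mathcal G_T)[a]+\vartheta_v\sqrt m\,\omega_T\langle\zeta_T,a\rangle^2+o_p(1)\|a\|^2.$$

Pass to an almost sure representation of the convergence in Lemma A.2, and note that $\sqrt m\,\omega_T\to\infty$.

If $2xI+G_{q_N}$ is positive definite on $\zeta^\perp$, the right side is eventually positive for all $a\neq0$. The first term controls directions near $\zeta^\perp$, and the second controls the rest. If $2xI+G_{q_N}$ has a negative direction in $\zeta^\perp$, a nearby $a$ with $\langle\zeta_T,a\rangle=0$ eventually makes the right side negative.

By independence and orthogonal invariance, the compression of $-G_{q_N}$ to $\zeta^\perp$ has the law of $G_{q_N-1}$. This proves (ii). ∎
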